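\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{natbib}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\FB}{\mathrm{FB}}
\newcommand{\LOT}{\mathrm{OPT}_L}
\newcommand{\mdet}{\mathcal{M}_{\mathrm{phase}}}
\newcommand{\mwin}{\mathcal{M}_{P}}
\newcommand{\msample}{\mathcal{M}_{Psamp}}
\newcommand{\mpred}{\mathcal{M}_{Pmax}}
\newcommand{\Emax}{E_{\mathrm{max}}}
\newcommand{\Elot}{E_{\mathrm{lot}}}
\newcommand{\Esafe}{E_{\mathrm{safe}}}
\newcommand{\pmax}{p_{\mathrm{max}}}
\newcommand{\plot}{p_{\mathrm{lot}}}

\title{One Potential, No Coupling: A Short Analysis of Learning-Augmented Consumer Utility Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

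\begin{abstract}
Goldner, Mohan, and Tsilivis gave deterministic truthful mechanisms that maximize consumer utility, up to constant factors, when agents arrive in random order and a predictor points to the highest-valued one. The mechanisms compete with the highest value if the predictor is right, and with the optimal lottery in any case. We give a short, self-contained proof of this result for the same mechanisms. First, we replace the balanced sampling lemma, and the coupling that carries it over to random permutations, by one potential function whose drift is computed in a line. Then, we replace the separate analyses of the two learning-augmented mechanisms by one symmetry argument. The approximation without predictions improves from $1/(625e)$ to $1/(136e)$. With predictions, robustness is at least $1/(272e)$ for every prediction window in the first half of the sequence.
\end{abstract}

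\section{Introduction}

A planner has one item and faces $n$ agents with private values $v_1>\dots>v_n$. She can screen them only by imposing a cost that benefits nobody, such as a wait. Her objective is therefore \emph{consumer utility}: the winner's value less the price the winner pays. A high price finds a good recipient but wastes much of that recipient's value, while a low price may attract the wrong agent. In the worst case, truthful mechanisms lose a logarithmic factor relative to $v_1$ \citep{HR08}.

\paragraph{Mechanisms with Predictions.}
\citet{GMT26}, henceforth GMT, showed that a prediction of \emph{which} agent has value $v_1$ removes this loss, even for deterministic mechanisms that see the agents online in random order. Their main result has two layers. A three-phase mechanism $\mdet$ obtains a $\frac1{625e}$ fraction of the utility of the optimal lottery (their Theorem~2). Following the prediction during a window of arrivals then gives a constant fraction of $v_1$ when the prediction is right (consistency), and keeps a constant fraction of the optimal lottery when it is wrong (robustness). They analyze two placements of the window, $\msample$ and $\mpred$ (their Theorems~4 and~5).

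The hard step is to show that, with constant probability, the two halves of the arrival sequence share the top $i$ agents fairly evenly for all $i\ge2$ at once. GMT import such a bound for independent coin flips. They transfer it to permutations through $n+1$ hybrid processes, comparing consecutive hybrids as random walks. Each placement of the window then needs its own secretary-type calculation and its own accounting of where the predicted agent arrives.

\paragraph{Our Work.}
In Section~\ref{sec:ro} we work with the permutation directly. Our potential is a sum of two exponentials, one for each half that could get too far ahead. Sampling without replacement favors the half that is behind, and this makes the sum a supermartingale. In Section~\ref{sec:pred} we show that a prediction spoils at most half of each of the two events used in the analysis, wherever in the first half the window lies. The only outside fact we use is optional stopping at a bounded time. The resulting guarantees imply all three theorems:

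\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lccc}
\hline
Mechanism & Consistency (both proofs) & Robustness in GMT & Robustness here\\
\hline
$\mdet$ & -- & $1/(625e)$ & $1/(136e)$\\
$\msample(\gamma)$ & $\gamma$ & $(1-2e\gamma)/(625e)$ & $1/(272e)$\\
$\mpred(\alpha)$ & $\frac1{2e}\ln(1+2e\alpha)$ & $(1-\alpha)/(625e)$ & $1/(272e)$\\
\hline
\end{tabular}
\end{center}

GMT also prove that predicting the number $v_1$ does not help. That impossibility result is independent of the guarantees above, and we do not revisit it.

\subsection{Related Work}

\paragraph{Utility Maximization.}
The mechanisms and the prediction model are those of GMT, who build on the Random Sampling Optimal Lottery of \citet{HR08}. From these two papers we keep the plan of treating the gap $v_1-v_2$ separately and comparing lotteries across a balanced split. Lemma~\ref{lem:transfer} is their comparison, written with integrals and for a tighter notion of balance. \citet{HR14} refine the offline analysis, still relying on a balanced sampling lemma for independent coins.

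\paragraph{Balanced Sampling.}
That lemma is due to \citet{FFHK05}; \citet{AMS13} obtain finer estimates using tail bounds and numerical dynamic programming. For independent coins, balance can also be treated as a gambler's ruin problem \citep{HH12,Hartline16}. Exponential martingales are the classical tool for ruin, and sums of opposing exponentials are familiar from balancing games \citep{Spencer77}.

\emph{Our work.} Without replacement, either of our exponentials can drift upward on its own. The observation here is that their sum cannot, so no comparison with independent coins is needed.

\paragraph{Predictions.}
Our consistency bound is the usual secretary calculation \citep{Dynkin63}, as it is in GMT. Our robustness argument differs from theirs, although the symmetry between the sides of a balanced split has been used before, by \citet{DHY12} and in one step of GMT's analysis of $\mpred$.

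\section{Preliminaries}

The values $v_1>\dots>v_n\ge0$ are arbitrary, and the agents arrive in uniformly random order. Write $[a:b]=\{a,\dots,b\}$ and $[n]=[1:n]$. An agent who is offered a price accepts if her value exceeds it, and the first acceptance ends the process. No offer below depends on its recipient's report, so all the mechanisms are truthful and individually rational.

For a set $T$ of agents let $N_T(x)=|\{i\in T:v_i>x\}|$, and let $N=N_{[n]}$. If a price $p\ge0$ is offered to $T$ in uniformly random order, the winner is uniform among the members with value above $p$. The expected utility is thus
\begin{equation}\label{eq:U}
U(T,p)=\frac{1}{N_T(p)}\sum_{i\in T}(v_i-p)^+=\int_p^\infty\frac{N_T(x)}{N_T(p)}\,dx,
\end{equation}
with $U(T,p)=0$ if $N_T(p)=0$. There are two benchmarks.
\begin{enumerate}
\item \textbf{First-best:} $\FB=v_1$.
\item \textbf{Optimal lottery:} $\LOT=\max_{p\ge0}U([n],p)$.
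\end{enumerate}
Put $g=v_1-v_2$. Since $g=U([n],v_2)\le\LOT\le v_1$, we have
\begin{equation}\label{eq:rest}
0\le\LOT-g\le v_2.
\end{equation}

The predictor flags at most one agent $\hat\imath$. As in GMT, this agent does not depend on the arrival order, and the flag is seen only when she arrives. A mechanism has
\begin{itemize}
\item \textbf{$\gamma$-consistency} if its expected utility is at least $\gamma\cdot\FB$ whenever $\hat\imath=1$;
\item \textbf{$\rho$-robustness} if its expected utility is at least $\rho\cdot\LOT$ for every prediction.
\end{itemize}

GMT treat all phase lengths as integers. To be exact, we take $n=2h\ge4$ and allow any integer sample size $s$ with $1\le s\le n/3$. Their mechanisms correspond to $s=\lceil n/(2e)\rceil$, which is allowed because $\lceil n/4\rceil\le n/3$ for even $n\ge4$. Appendix~\ref{app:odd} extends both of our theorems to odd $n$.

\section{Competitive Mechanisms for Online Random Order Arrival}\label{sec:ro}

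Let $A$ be the set of the first $h$ agents to arrive and $B$ the set of the last $h$. Given the \emph{split} $(A,B)$, the orders within $A$ and within $B$ are uniform and independent.

\paragraph{Deterministic Phases Mechanism $\mdet$ \citep{GMT26}.}
\begin{enumerate}
\item \textbf{Sample phase.} At times $[1:s]$, record values and make no offers. Let $\pmax$ be the largest value recorded.
\item \textbf{Max phase.} At times $[s+1:h]$, offer the price $\pmax$ and keep recording values.
\item \textbf{Lottery phase.} At times $[h+1:n]$, offer a price $\plot$ that maximizes $U(A,\cdot)$.
\end{enumerate}

\begin{theorem}\label{thm:det}
The expected utility of $\mdet$ is at least $\frac{s}{68n}\LOT$. For $s=\lceil n/(2e)\rceil$, it is therefore a $\frac1{136e}$-approximation to $\LOT$.
\end{theorem}

The max phase will earn a constant fraction of $g$. The lottery phase will earn a constant fraction of $\LOT-g$ whenever $A$ and $B$ resemble each other. Let $a_i=|A\cap[i]|$ and $b_i=|B\cap[i]|$. Call the split \emph{balanced} if $1\in B$, $2\in A$, and
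\begin{equation}\label{eq:bal}
b_i\le2a_i\quad\text{and}\quad a_i\le2b_i\qquad\text{for all }i\in[2:n].
\end{equation}

\begin{lemma}\label{lem:bal}
The split is balanced with probability at least $1/17$.
\end{lemma}

\begin{proof}
Condition on $1\in B$ and $2\in A$, an event of probability $\frac hn\cdot\frac h{n-1}\ge\frac14$, and reveal the sides of agents $3,4,\dots,n$ in turn. Let $\varphi=(1+\sqrt5)/2$ and $\delta=\varphi-1$, so that $\varphi=1+\delta$ and $\varphi^{-2}=1-\delta$. For $i\ge2$ define
\[
X_i=\varphi^{\,b_i-2a_i},\qquad Y_i=\varphi^{\,a_i-2b_i},\qquad Z_i=X_i+Y_i.
\]
With probability $\frac{h-b_i}{n-i}$, agent $i+1$ joins $B$, and then $Z_{i+1}=Z_i+\delta(X_i-Y_i)$. With probability $\frac{h-a_i}{n-i}$, she joins $A$, and then $Z_{i+1}=Z_i-\delta(X_i-Y_i)$. Hence
\[
\E[Z_{i+1}-Z_i\mid A\cap[i]\,]=\frac{\delta\,(X_i-Y_i)(a_i-b_i)}{n-i}\le0,
\]
because $X_i-Y_i$ has the sign of $b_i-a_i$. So $Z$ is a positive supermartingale with $Z_2=2/\varphi$.

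Let $\tau$ be the first index at which \eqref{eq:bal} fails, or $n$ if there is none. At a failure one of the two exponents is a positive integer, so $Z_\tau\ge\varphi$. Since $\E[Z_\tau]\le Z_2$, failure has conditional probability at most $2/\varphi^2=3-\sqrt5$. The split is therefore balanced with probability at least $(\sqrt5-2)/4>1/17$.
\end{proof}

\begin{lemma}\label{lem:transfer}
If the split is balanced, then $U(B,\plot)\ge(\LOT-g)/8$.
\end{lemma}

\begin{proof}
We claim that every price $p\ge0$ satisfies
\begin{equation}\label{eq:transfer}
U(B,p)\ge\tfrac14U(A,p)\qquad\text{and}\qquad U(A,p)\ge\tfrac12\bigl(U([n],p)-g\bigr).
\end{equation}
For $p\ge v_2$ this holds because $U(A,p)=0$ and $U([n],p)\le g$. On $[0,v_2)$, condition \eqref{eq:bal} gives $N_B/N_A\in[\frac12,2]$ and $N_A/N\in[\frac13,\frac23]$. Thus for $p\le x<v_2$,
\[
\frac{N_B(x)}{N_B(p)}\ge\frac14\cdot\frac{N_A(x)}{N_A(p)}
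\qquad\text{and}\qquad
\frac{N_A(x)}{N_A(p)}\ge\frac12\cdot\frac{N(x)}{N(p)}.
\]
Integrating over $x\in[p,v_2)$ proves \eqref{eq:transfer}, since the range $x\ge v_2$ in \eqref{eq:U} contributes nothing to $U(A,p)$ and at most $g$ to $U([n],p)$. Now $U(B,\plot)\ge\frac14\max_pU(A,p)\ge\frac18(\LOT-g)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
We use two disjoint events, both determined by the first $h$ arrivals.

\textbf{Lottery phase analysis:}
Let $\Elot$ be the event that the split is balanced and agent $2$ arrives in the sample phase. Given any balanced split, it has probability $s/h$, so $\Pr[\Elot]\ge\frac{2s}{17n}$ by Lemma~\ref{lem:bal}. On this event $\pmax=v_2$ and $1\in B$, so the item survives the max phase. The order of $B$ is still uniform, so the conditional expected utility is at least $(\LOT-g)/8$ by Lemma~\ref{lem:transfer}.

\textbf{Max phase analysis:}
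Let $\Emax$ be the event that agent $1$ arrives in the max phase and the highest-valued agent of $A\setminus\{1\}$ arrives in the sample phase. Given any split with $1\in A$, it has probability $\frac{h-s}{h}\cdot\frac{s}{h-1}\ge\frac13\cdot\frac{2s}{n}$, so $\Pr[\Emax]\ge\frac{s}{3n}$. On this event agent $1$ wins and pays at most $v_2$, so the utility is at least $g$.

Utility is never negative, so its expectation is at least
\begin{equation}\label{eq:total}
\Pr[\Emax]\,g+\Pr[\Elot]\,\frac{\LOT-g}{8}
\ \ge\ \frac{s}{3n}\,g+\frac{s}{68n}(\LOT-g)\ \ge\ \frac{s}{68n}\LOT,
\end{equation}
as claimed.
\end{proof}

\section{Prediction-Augmented Mechanisms for Utility Maximization}\label{sec:pred}

A \emph{prediction window} is any set of times $P\subseteq[1:h]$. The mechanism $\mwin$ runs $\mdet$ with one change: if the flagged agent arrives at a time in $P$ and the item is still available, she receives it for free. In GMT's two mechanisms the window is an initial segment of the sample phase or of the max phase. We analyze all windows together.

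\subsection{Best-of-Both-Worlds Guarantees}

\begin{theorem}\label{thm:pred}
For every $P\subseteq[1:h]$, the mechanism $\mwin$ is $\frac{s}{136n}$-robust and $c(P)$-consistent, where
\[
c(P)=\frac1n\sum_{t\in P}\frac{s}{\max\{s,t-1\}}.
\]
\end{theorem}

The idea is that a flag in $B$ is ignored, while on our two events a flag on the best agent of $A$ does no harm to the bound.

\begin{proof}
\textbf{Consistency:}
Suppose $\hat\imath=1$, and condition on this agent arriving at time $t\in P$. If $t\le s$, the item is available. If $t>s$, it is available exactly when the best of the first $t-1$ arrivals is in the sample phase, which has probability $s/(t-1)$. So the utility is $v_1$ with probability at least $c(P)$.

\textbf{Robustness:}
Let $\Esafe$ be the event that no member of $A$ is flagged, except possibly its highest-valued member. This event depends only on the split. We claim that
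\begin{equation}\label{eq:half}
\Pr[\Esafe\mid\Emax]\ge\tfrac12\qquad\text{and}\qquad\Pr[\Esafe\mid\Elot]\ge\tfrac12.
\end{equation}
If nobody is flagged or $\hat\imath=1$, then $\Esafe$ always holds, so let $\hat\imath\ge2$. Given $\Emax$, the split is uniform among those with $1\in A$, so $\hat\imath\in B$ with probability $\frac h{n-1}\ge\frac12$. Given $\Elot$, the split is uniform among balanced splits. In that case $\Esafe$ holds if $\hat\imath=2$. If $\hat\imath\ge3$, move each of the agents $3,\dots,n$ to the opposite side. This exchanges $a_i$ and $b_i$ for all $i\ge2$, so it is an involution on balanced splits, and it changes the side of $\hat\imath$. Hence $\hat\imath\in B$ in exactly half of them, which proves \eqref{eq:half}.

On $\Emax\cap\Esafe$, agent $1$ still wins and pays at most $v_2$. For $\Elot\cap\Esafe$, fix the first $h$ arrivals. Either agent $2$ receives the item for free, which gives utility $v_2\ge\LOT-g$ by \eqref{eq:rest}, or $\mwin$ behaves exactly like $\mdet$. In both cases the expected utility is at least $(\LOT-g)/8$. By \eqref{eq:half}, $\mwin$ therefore earns at least half of the left side of \eqref{eq:total}.
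\end{proof}

For $0\le x<y\le\frac12$, let $P(x,y)=[\lfloor xn\rfloor+1:\lceil yn\rceil]$ be the window from $xn$ to $yn$, rounded outward. Mechanism $\msample(\gamma)$ uses $P(0,\gamma)$ with $0<\gamma<\frac1{2e}$. Mechanism $\mpred(\alpha)$ uses $P(\frac1{2e},\frac1{2e}+\alpha)$ with $0<\alpha<\frac{e-1}{2e}$.

\begin{corollary}\label{cor:gmt}
Let $s=\lceil n/(2e)\rceil$. Then $\msample(\gamma)$ is $\gamma$-consistent, $\mpred(\alpha)$ is $\frac1{2e}\ln(1+2e\alpha)$-consistent, and the mechanism with the full window $[1:h]$ is $\frac1e$-consistent. All three are $\frac1{272e}$-robust.
\end{corollary}

\begin{proof}
Robustness is immediate from Theorem~\ref{thm:pred}. For $u\in(\frac{t-1}n,\frac tn]$ we have $s/\max\{s,t-1\}\ge\min\{1,\frac1{2eu}\}$, and so
\[
c(P(x,y))\ge\int_x^y\min\Bigl\{1,\frac1{2eu}\Bigr\}\,du.
\]
For the three windows this integral equals $\gamma$, $\frac1{2e}\ln(1+2e\alpha)$, and $\frac1e$, respectively.
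\end{proof}

\paragraph{Discussion and open directions.}
The golden ratio appears only because we chose the factor $2$ in \eqref{eq:bal}. For an integer factor $r\ge2$, take the root $z>1$ of $z+z^{-r}=2$ and the potential $z^{b_i-ra_i}+z^{a_i-rb_i}$. The same proof bounds the conditional failure probability by $2z^{-r}=2(2-z)$. For $r=5$ we have $z>1.9$, which recovers the success probability $4/5$ that GMT derive from their Lemmas~1--3.

We do not claim that the constants are tight. Our bounds also do not settle GMT's question of whether a deterministic mechanism, possibly with richer predictions, can beat a random choice between following the prediction and running $\mdet$.

\appendix
\section{An Odd Number of Agents}\label{app:odd}

Let $n=2h+1\ge5$, so that the lottery phase has $h+1$ agents, and let $1\le s\le(n-1)/3$. The choice $s=\lceil n/(2e)\rceil$ is allowed because $n/(2e)\le(n-1)/4$. We show that Theorems~\ref{thm:det} and~\ref{thm:pred} hold as stated. The consistency proof did not use parity.

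For the other bounds, condition on the set $T$ of the first $n-1$ arrivals. On these agents the mechanism is the one for the even instance $T$, and the last arrival can only add utility. The conditional expected utility is thus at least $\frac{s}{C(n-1)}U(T,p^*)$, where $C$ is $68$ or $136$ respectively and $p^*$ attains $\LOT$. With probability at least $1-1/n$, the set $T$ contains an agent with value above $p^*$. Given this, a uniformly chosen such member of $T$ is, by symmetry, uniform among all agents with value above $p^*$. Hence $\E[U(T,p^*)]\ge\frac{n-1}{n}\LOT$, and the expected utility is at least $\frac{s}{Cn}\LOT$.

\end{document}
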